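# On the convergence threshold of inexact two-step Newton-type methods under Lipschitz and center-Lipschitz conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Banach space iteration in which each Newton step, of length $d$, is followed by an arbitrary correction of norm at most $ad^{1+b}$. Let $\eta$ bound the first Newton step, let $L_0\le L$ be the center-Lipschitz and Lipschitz constants, and let $q=a\eta^b<1$. We weaken the convergence condition of Argyros and Hilout, and we examine the threshold for $L_0\eta$ below which convergence holds for all spaces, operators and corrections. For every ratio $L/L_0$, including $L=\infty$, the threshold lies between $(1-q)/8$ and $2(1-q)$, and we find its exact slope at $q=1$. For $L=L_0$ our condition is necessary and sufficient, and our error bounds are attained. In that case the threshold falls short of $1/2$ by an exponentially small amount as $q\to0$, and we find the leading term of the exponent.

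*Mathematics Subject Classification.* 65J15, 65H10, 47J25.

*Key words and phrases.* Inexact two-step Newton-type method, Banach space, semilocal convergence, majorizing sequence, center-Lipschitz condition, optimal error bounds.

## 1. Introduction

Let $\mathcal X,\mathcal Y$ be Banach spaces, let $\mathcal D\subseteq\mathcal X$ be convex, and let $F:\mathcal D\to\mathcal Y$ be continuously Fréchet differentiable. Many procedures for solving

$$F(x)=0\tag{1.1}$$

take a Newton step and then alter the result, either to raise the order or because the linear system is solved only approximately. Argyros [1] gave them a common form, the inexact two-step Newton-type method (ITSNTM):

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-z_n\qquad(n\ge0).\tag{1.2}$$

Throughout, $\Gamma=F'(x_0)^{-1}$ exists and, for all $x,y\in\mathcal D$ and all $n$,

$$\|\Gamma F(x_0)\|\le\eta,\tag{1.3}$$

$$\|\Gamma(F'(x)-F'(x_0))\|\le L_0\|x-x_0\|,\tag{1.4}$$

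$$\|\Gamma(F'(x)-F'(y))\|\le L\|x-y\|,\tag{1.5}$$

$$\|z_n\|\le a\|y_n-x_n\|^{1+b}.\tag{1.6}$$

Here $\eta>0$, $a,b\ge0$ and $0<L_0\le L\le\infty$. The value $L=\infty$ means that (1.5) is dropped. We write $\overline U(x,r)$ for a closed ball and put

$$h=L_0\eta,\qquad q=a\eta^b,\qquad\lambda=L/L_0.$$

The closest earlier result is the theorem of Argyros and Hilout [3, Theorem 2.2]. It proves convergence under (1.3)–(1.6) and a condition obtained from recurrent functions. That condition forces $L\eta<2$, so the permitted range of $h$ disappears as $\lambda\to\infty$. For $\lambda=1$ it also forces $q<0.62$.

Sharper results exist for particular corrections, such as $z_n=0$ [4] and two-step Newton methods [11]. For $z_n=0$, Gutiérrez and Hernández [8] showed that a center condition alone can suffice. Ypma [14] studied (1.6) with $b=0$ near a known solution. A related semilocal theory controls the residual of the linear system instead of $z_n$ [2, 6, 7, 13].

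We ask how far a theorem under (1.3)–(1.6) can go. Call the data $(\eta,L_0,L,a,b)$ *safe* if (1.2) is well defined and converges to a solution for all spaces, operators and corrections that satisfy (1.3)–(1.6) with $\overline U(x_0,1/L_0)\subseteq\mathcal D$. By scaling, safety depends only on $h,q,b,\lambda$. It is preserved when $h$, $q$ or $\lambda$ decreases, since the class of problems shrinks. Let $h^\star(q,b,\lambda)$ be the supremum of the safe values of $h$. Kantorovich's theorem [9] gives $h^\star(0,b,1)=1/2$. We prove the following.

- Our convergence theorem applies whenever the majorizing sequences of [3] do, with error bounds at least as tight. Each of the inequalities $2L\eta+q\le1$ and $8L_0\eta+q\le1$ implies safety.
- For all $b\ge0$, $\lambda\in[1,\infty]$ and $q\in[0,1)$, we have $(1-q)/8\le h^\star\le2(1-q)$. Moreover, for fixed $b$ and $\lambda$,

$$\lim_{q\to1}\frac{h^\star(q,b,\lambda)}{1-q}=\frac{2(1+b)}{(2+b)K+b},\qquad K=\begin{cases}\lambda,&1\le\lambda\le3,\\[2pt] 7-\dfrac{16}{\lambda+1},&3\le\lambda\le\infty.\end{cases}\tag{1.7}$$

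- For $\lambda=1$ and all $a,b$, our condition is necessary and sufficient for safety, and the error bounds are attained. It therefore contains every valid criterion expressed through $L,\eta,a,b$ alone.
- For $\lambda=1$ and fixed $b$, as $q\to0$, the quantity $-\log_2(1-2h^\star)$ is asymptotic to $\pi/\sqrt{2q}$ if $b=0$, and to $(1-2^{-b})/q$ if $b>0$.

The analysis in [3] adds up the lengths of all corrections, although the next Newton step largely undoes each of them. We majorize an auxiliary sequence instead, and estimate the distance from $x_n$ to it. Comparing a perturbed Newton sequence with the exact one is a classical device in rounding error analysis [10]. Tracking a distance together with a residual follows Ferreira and Svaiter [6]. Our extremal operator for $\lambda=1$ builds on the known connection between Newton's method and Strahler numbers of trees [5], [12, Section 6.4].

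Section 2 gives the convergence analysis and the optimality results. Section 3 treats small corrections and examples.

## 2. Semilocal convergence analysis of (ITSNTM)

We begin with the majorizing sequences. For $t,e\ge0$ let

$$\Omega(t,e)=\int_0^e\min\{Ls,\ L_0(2t+2e-s)\}\,ds.$$

This function is homogeneous of degree two and is at most $Le^2/2$. The substitution $s=\tau e$ shows that $\Omega(t,e)/e$ is nondecreasing in $t$ and $e$.

Start from $(t_0,\varphi_0,e_0)=(0,\eta,0)$. As long as $m_n:=1-L_0(t_n+e_n)$ is positive, put $\Omega_n=\Omega(t_n,e_n)$ and

$$g_n=\frac{\varphi_n+\Omega_n}{m_n},\qquad d_n=e_n+g_n,\qquad w_n=ad_n^{1+b},\tag{2.1}$$

$$t_{n+1}=t_n+\Delta_n,\qquad e_{n+1}=p_n+w_n.\tag{2.2}$$

The numbers $\Delta_n,\varphi_{n+1},p_n$ are given by one of three rules.

| Rule | $\Delta_n$ | $\varphi_{n+1}$ | $p_n$ |
|---|---|---|---|
| (M) | $\varphi_n$ | $L_0(t_n+\Delta_n/2)\Delta_n$ | $g_n-\varphi_n$ |
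| (N) | $\varphi_n/(1-L_0t_n)$ | $L\Delta_n^2/2$ | $(Le_n\Delta_n+\Omega_n)/m_n$ |
| (Y) | $g_n$ | $Ld_n^2/2$ | $0$ |

The rule may change with $n$. Rules (N) and (Y) require $L<\infty$. We call the resulting system of sequences a *majorant*. It is *admissible* if

$$m_n>0\ \text{ for all }n,\qquad e_n\to0.\tag{2.3}$$

In that case we set $t^\star=\lim t_n$ and $r^\star=\sup_n(t_n+e_n)$, so that $t^\star\le r^\star\le1/L_0$.

**Lemma 2.1.** *Let $q<1$.*

*(a) The majorant that always uses (Y) is admissible if $(1+q)h<1$ and*

$$(1+q^2)L\eta\le2(1-q)(1-h)\bigl(1-(1+q)h\bigr).\tag{2.4}$$

*This holds in particular if $2L\eta+q\le1$.*

*(b) The majorant that always uses (M) is admissible if*

$$(1+q+\rho)h\le\rho-\frac{\rho^2}{2}\quad\text{for some}\quad0<\rho<\frac{1-q}{3+q}.\tag{2.5}$$

*This holds in particular if $8L_0\eta+q\le1$.*

*Proof.* We use repeatedly that $d_n\le\eta$ implies $w_n\le qd_n$.

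(a) Put $\beta=(1-q)(1-h)$ and $\alpha=q+\beta=1-(1-q)h\in(0,1)$. We claim that

$$d_n\le\alpha^n\eta,\qquad1-L_0t_{n+1}\ge(1-h)\alpha^n.$$

Both hold for $n=0$. If they hold for $n$, then $e_{n+1}\le q\alpha^n\eta$ and $m_{n+1}\ge(1-(1+q)h)\alpha^n>0$. By (2.4),

$$g_{n+1}\le\frac{L(1+q^2)\alpha^{2n}\eta^2}{2m_{n+1}}\le\beta\alpha^n\eta.$$

Hence $d_{n+1}\le\alpha^{n+1}\eta$ and $1-L_0t_{n+2}\ge(1-h-\beta h)\alpha^n=(1-h)\alpha^{n+1}$. This proves the claim, and $e_n\le d_n\to0$.

If $L\eta\le(1-q)/2$, the right side of (2.4) is at least $(1-q)(1+q)(1+q^2)/2$, so (2.4) holds.

(b) Scale so that $L_0=1$. Under (M), $t_n$ and $\varphi_n$ do not depend on $L$, while $e_{n+1}$ is nondecreasing in $e_n$ and $L$. We may therefore take $L=\infty$, so that $\Omega(t,e)=2te+3e^2/2$.

Induction gives $\varphi_n=\eta-t_n+t_n^2/2$ and $t_{n+1}=\eta+t_n^2/2$. With $r_n=t_n+e_n$, substitution in (2.1) and (2.2) yields

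$$(1-r_n)d_n=\eta+r_n+\tfrac12r_n^2-2t_n,\qquad r_{n+1}=\eta+\tfrac12r_n^2+r_nd_n+w_n,$$

and $r_n+r_{n+1}-2t_n=d_n+w_n$.

Suppose $r_n\le\rho$ and $d_n\le\eta$, as is true for $n=0$. Then $r_{n+1}\le\rho$ by (2.5), and

$$\begin{aligned}(1-r_{n+1})d_{n+1}&=w_n+r_nd_n+\tfrac12(r_n^2-t_n^2)+\tfrac12(r_{n+1}^2-t_n^2)\\&\le w_n+\rho d_n+\rho(d_n+w_n)\le\bigl(q+(2+q)\rho\bigr)d_n.\end{aligned}$$

Since $q+(2+q)\rho<1-\rho$, the induction continues and $d_n\to0$ geometrically. This proves (2.3). If $8h\le1-q$, then $\rho=(1-q)/4$ satisfies (2.5). □

We can now state the convergence theorem.

**Theorem 2.2.** *Assume (1.3)–(1.6). Suppose that some majorant is admissible and that $\overline U(x_0,r^\star)\subseteq\mathcal D$. Then the sequences $\{x_n\}$ and $\{y_n\}$ are well defined, lie in $\overline U(x_0,r^\star)$, and converge to a solution $x^\star\in\overline U(x_0,t^\star)$ of (1.1). For all $n\ge0$,*

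$$\|x_n-x_0\|\le t_n+e_n,\qquad\|y_n-x_n\|\le d_n,\qquad\|x_{n+1}-y_n\|\le w_n,\tag{2.6}$$

$$\|x_n-x^\star\|\le t^\star-t_n+e_n,\qquad\|y_n-x^\star\|\le t^\star-t_{n+1}+p_n.\tag{2.7}$$

*If $L_0(t^\star+R)<2$, there is no other solution in $\mathcal D\cap\overline U(x_0,R)$.*

*Proof.* Replacing $F$ by $\Gamma F$, we may assume $F'(x_0)=I$. We construct points $\xi_n$, with $\xi_0=x_0$, such that

$$\|\xi_n-x_0\|\le t_n,\qquad\|F(\xi_n)\|\le\varphi_n,\qquad\|x_n-\xi_n\|\le e_n.\tag{2.8}$$

Assume (2.8) for some $n$. By (1.4) and the Banach lemma, $F'(x_n)$ and $F'(\xi_n)$ are invertible, with

$$\|F'(x_n)^{-1}\|\le\frac1{m_n},\qquad\|F'(\xi_n)^{-1}\|\le\frac1{1-L_0t_n}.$$

Put $\delta_n=x_n-\xi_n$ and

$$E_n=F(x_n)-F(\xi_n)-F'(x_n)\delta_n=\int_0^1\bigl(F'(x_n-\tau\delta_n)-F'(x_n)\bigr)\delta_n\,d\tau.$$

The difference of derivatives has norm at most $L\tau e_n$ by (1.5), and at most $L_0(2t_n+(2-\tau)e_n)$ by (1.4). Thus $\|E_n\|\le\Omega_n$.

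For every $s\in\mathcal X$, the definition of $y_n$ gives

$$F'(x_n)(y_n-\xi_n-s)=-F(\xi_n)-F'(x_n)s-E_n.\tag{2.9}$$

Taking $s=0$, we get $\|y_n-\xi_n\|\le g_n$. Hence $\|y_n-x_n\|\le d_n$ and $\|z_n\|\le w_n$.

Now set $\xi_{n+1}=\xi_n+s$, where $s$ depends on the rule used at step $n$. In each case below $\|s\|\le\Delta_n$, so $\xi_{n+1}\in\overline U(x_0,t_{n+1})\subseteq\mathcal D$.

*Rule (M).* Take the modified Newton step $s=-F(\xi_n)$. Then

$$F(\xi_{n+1})=\int_0^1(F'(\xi_n+\tau s)-I)s\,d\tau$$

has norm at most $\varphi_{n+1}$ by (1.4). The right side of (2.9) equals $(I-F'(x_n))s-E_n$. Its norm is at most $(1-m_n)\varphi_n+\Omega_n=m_np_n$.

*Rule (N).* Take the Newton step $s=-F'(\xi_n)^{-1}F(\xi_n)$. Then $\|F(\xi_{n+1})\|\le L\Delta_n^2/2$ by (1.5). The right side of (2.9) equals $(F'(\xi_n)-F'(x_n))s-E_n$. Its norm is at most $Le_n\Delta_n+\Omega_n=m_np_n$.

*Rule (Y).* Take $s=y_n-\xi_n$. Then $\xi_{n+1}=y_n$, and $\|F(y_n)\|\le Ld_n^2/2$ by (1.5).

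In all cases $\|y_n-\xi_{n+1}\|\le p_n$, and so $\|x_{n+1}-\xi_{n+1}\|\le e_{n+1}$. This proves (2.8) and (2.6) for all $n$, and places $x_n$ and $y_n$ in $\overline U(x_0,r^\star)$.

Since $\|\xi_{n+1}-\xi_n\|\le t_{n+1}-t_n$, the points $\xi_n$ converge to some $x^\star$, with $\|\xi_n-x^\star\|\le t^\star-t_n$. Under each rule $\varphi_n\le\Delta_n$, and $\Delta_n\to0$, so $F(x^\star)=0$. The triangle inequality gives (2.7). Both bounds there tend to zero because $p_n\le e_{n+1}\to0$.

Finally, let $y^\star\in\mathcal D\cap\overline U(x_0,R)$ be a solution, and let $M$ be the mean of $F'$ over the segment from $x^\star$ to $y^\star$. Then $\|M-I\|\le L_0(t^\star+R)/2<1$ and $M(y^\star-x^\star)=0$. Hence $y^\star=x^\star$. □

We next compare this with [3]. The majorizing sequences (2.5) and (2.55) of that paper have the form $T_0=0$, $S_0=\eta$,

$$T_{n+1}=S_n+a(S_n-T_n)^{1+b},$$

$$S_{n+1}=T_{n+1}+\frac{L(T_{n+1}-S_n)^2+L(S_n-T_n)^2+2c_n(T_{n+1}-S_n)}{2(1-L_0T_{n+1})},$$

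with $c_n\ge1$. The convergence condition of [3] serves to ensure that $L_0T_n<1$ for all $n$. Both sequences then increase to a common limit $S^\star$.

**Proposition 2.3.** *If $L_0T_n<1$ for all $n$, then the majorant that always uses (Y) is admissible, $r^\star\le S^\star$, and*

$$d_n\le S_n-T_n,\qquad w_n\le T_{n+1}-S_n,$$

$$t^\star-t_n+e_n\le S^\star-T_n,\qquad t^\star-t_{n+1}+p_n\le S^\star-S_n.$$

*Proof.* Suppose $t_n+e_n\le T_n$ and $d_n\le S_n-T_n$, as is true for $n=0$. Then $w_n\le T_{n+1}-S_n$ and $t_{n+1}+e_{n+1}=t_n+g_n+w_n\le T_{n+1}$. Consequently $m_{n+1}\ge1-L_0T_{n+1}>0$, and

$$d_{n+1}\le w_n+\frac{L(d_n^2+w_n^2)}{2m_{n+1}}\le S_{n+1}-T_{n+1}.$$

This completes the induction, and $e_n\le d_n\to0$. The last two estimates follow from $p_n=0$ and

$$t^\star-t_n+e_n=e_n+\sum_{k\ge n}g_k\le\sum_{k\ge n}d_k\le S^\star-T_n.\qquad□$$

For $L_0=L$, rule (N) gives Kantorovich's sequence $\{t_n\}$, with $\varphi_n=\eta-t_n+Lt_n^2/2$, together with

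$$p_n=\frac{Le_n(\Delta_n+e_n/2)}{1-L(t_n+e_n)},\qquad d_n=\Delta_n+e_n+p_n,\qquad e_{n+1}=p_n+ad_n^{1+b}.\tag{2.10}$$

This recursion describes the worst case exactly.

**Theorem 2.4.** *Let $L_0=L$ and $a,b\ge0$. The data are safe if and only if the majorant (2.10) is admissible. In that case there are a quadratic operator on $\ell^1$ and corrections, satisfying (1.3)–(1.6), for which (2.6) and (2.7) are equalities for every $n$.*

*Proof.* Sufficiency follows from Theorem 2.2.

Label the unit vectors of $\ell^1$ as $\mathbf u_k,\mathbf v_k,\mathbf w_k$ $(k\ge0)$. Define a symmetric bilinear map $B$ by

$$B(\mathbf u_k,\mathbf u_k)=\mathbf u_{k+1},\qquad B(\mathbf u_j,\mathbf u_k)=\mathbf u_k,\quad B(\mathbf u_j,\mathbf v_k)=\mathbf v_k\quad(j<k),$$

and, for $k\ge1$ and $\mathbf f,\mathbf f'\in\{\mathbf v_{k-1},\mathbf w_{k-1}\}$, by

$$B(\mathbf f,\mathbf u_k)=B(\mathbf f,\mathbf v_k)=\mathbf v_k,\qquad B(\mathbf f,\mathbf f')=-\mathbf v_k.$$

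All other pairs of unit vectors are sent to zero. No pair receives two values, and $\|B(x,y)\|\le\|x\|\,\|y\|$. Thus

$$F(x)=x-\eta\mathbf u_0-\frac L2B(x,x),\qquad x_0=0,$$

satisfies (1.3)–(1.5) on all of $\ell^1$.

Put $\xi_n=\sum_{k<n}\Delta_k\mathbf u_k$. Then $F'(\xi_n)\mathbf u_n=(1-Lt_n)\mathbf u_n$. If $F(\xi_n)=-\varphi_n\mathbf u_n$, as is true for $n=0$, the Newton step from $\xi_n$ is $\Delta_n\mathbf u_n$, and $F(\xi_{n+1})=-\frac L2\Delta_n^2\mathbf u_{n+1}$. So $\{\xi_n\}$ is Newton's sequence.

Choose $z_n=-w_n\mathbf w_n$. We claim that, as long as $m_0,\dots,m_n>0$,

$$y_n=\xi_{n+1}+p_n\mathbf v_n,\qquad x_{n+1}=\xi_{n+1}+p_n\mathbf v_n+w_n\mathbf w_n.\tag{2.11}$$

By induction, $\delta_n=x_n-\xi_n$ is a nonnegative combination of $\mathbf v_{n-1}$ and $\mathbf w_{n-1}$ with total weight $e_n$ (and $\delta_0=0$). Therefore

$$F'(x_n)\mathbf v_n=m_n\mathbf v_n.\tag{2.12}$$

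Identity (2.9) with $s=\Delta_n\mathbf u_n$ becomes

$$F'(x_n)(y_n-\xi_{n+1})=L\Delta_nB(\delta_n,\mathbf u_n)-\frac L2B(\delta_n,\delta_n)=Le_n\Bigl(\Delta_n+\frac{e_n}2\Bigr)\mathbf v_n.$$

Since $L\|x_n\|=L(t_n+e_n)<1$, the operator $F'(x_n)$ is invertible, and (2.11) follows.

The three terms of $y_n-x_n=\Delta_n\mathbf u_n+p_n\mathbf v_n-\delta_n$ have disjoint supports. Hence $\|y_n-x_n\|=d_n$, and (1.6) holds with equality. If the majorant is admissible, then $x^\star=\sum_k\Delta_k\mathbf u_k$, and disjointness of supports gives equality throughout (2.6) and (2.7).

Suppose the majorant is not admissible. If every $m_n$ is positive, then $e_n\not\to0$. Since $\|x_{n+1}-x_n\|=d_n+w_n\ge e_n$, the sequence $\{x_n\}$ diverges.

Otherwise $m_n\le0$ for some $n$. Keep $L,a,b$ fixed and replace $\eta$ by a variable $\eta'\in[0,\eta]$. The set on which $m_0,\dots,m_n$ are all positive is relatively open, and it contains $0$ but not $\eta$. Let $\bar\eta$ be the least point outside it, and let $k$ be the first index with $m_k(\bar\eta)\le0$. The function $m_k$ is continuous at $\bar\eta$ and positive to its left, so $m_k(\bar\eta)=0$. The example built with $\bar\eta$ satisfies the hypotheses with the original data, and $F'(x_k)$ is singular by (2.12). □

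We now turn to arbitrary ratios $L/L_0$.

**Theorem 2.5.** *Let $b\ge0$ and $\lambda\in[1,\infty]$. Then*

$$\frac{1-q}8\le h^\star(q,b,\lambda)\le2(1-q)\qquad(0\le q<1),\tag{2.13}$$

*and the limit (1.7) holds.*

*Proof.* **Step 1: proof of (2.13).** The lower bound follows from Lemma 2.1(b) and Theorem 2.2.

For the upper bound we may take $\lambda=1$, $\eta=1$, $L=h$ and $a=q$. If these data are safe, then (2.10) is admissible. Since $\varphi_n\to0$, the polynomial $1-t+ht^2/2$ has a real zero, so $h\le1/2$. This settles the case $q\le3/4$.

For $q>3/4$ it suffices to show $hq^2<1-q$. Suppose otherwise, and assume $d_0,\dots,d_n\ge1$, as is true for $n=0$. Then $e_k\ge q$ and $p_k\ge hq^2/2$ for $1\le k\le n+1$. Also $\Delta_1\ge h/2$. Hence

$$d_{n+1}=w_n+p_n+\Delta_{n+1}+p_{n+1}\ge q+hq^2\ge1.$$

So $e_n\ge q$ for all $n\ge1$, contradicting admissibility.

**Step 2: an expansion.** Scale so that $L_0=1$, and put

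$$K_b=\frac{(2+b)K+b}{2(1+b)}.$$

Fix $c>0$ and let $\eta=h=c(1-q)\to0$. We must show that the data are eventually safe if $cK_b<1$, and eventually not safe if $cK_b>1$. The constants in the $O$-terms depend only on $b,c,\lambda$.

Direct integration gives $\Omega(\eta,\eta)=K\eta^2/2$. By homogeneity and monotonicity,

$$\Omega(t,e)=\tfrac12K\eta^2+O(\eta^3)\quad\text{if }t,e=\eta+O(\eta^2).\tag{2.14}$$

Let $W(d)=ad^{1+b}=q\eta(d/\eta)^{1+b}$. Its derivative is $O(1)$ on $[0,2\eta]$. For bounded $s$,

$$W(\eta+s\eta^2)=\eta+\bigl((1+b)s-1/c\bigr)\eta^2+O(\eta^3).$$

Put $\bar d=q\eta+\frac12(1+K)\eta^2$, and consider any numbers

$$P=\tfrac12K\eta^2+O(\eta^3),\qquad\sigma=W(\bar d)+\tfrac12K\eta^2+O(\eta^3).\tag{2.15}$$

The expansion of $W$ gives $\sigma+P-\bar d=(1+b)(K_b-1/c)\eta^2+O(\eta^3)$. Applying it again to $W(\sigma+P)-W(\bar d)$, we obtain

$$P+W(\sigma+P)-\sigma=(1+b)^2(K_b-1/c)\eta^2+O(\eta^3).\tag{2.16}$$

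**Step 3: safety when $cK_b<1$.** Use rule (M) throughout. Then $t_n$ increases to $t^\star=1-\sqrt{1-2\eta}=\eta+O(\eta^2)$. Also $\varphi_1=\eta^2/2$ and $\varphi_{n+1}\le t^\star\varphi_n$. Thus $\varphi_n\to0$, and $\varphi_n=O(\eta^3)$ uniformly for $n\ge2$.

Since $e_1=q\eta$, (2.14) gives $g_1=\frac12(1+K)\eta^2+O(\eta^3)$ and $d_1=\bar d+O(\eta^3)$. Hence $\sigma:=e_2$ has the form (2.15). For $0\le e\le\sigma$ define

$$P(e)=\frac{\Omega(t^\star,e)}{1-t^\star-e},\qquad\Phi(e)=P(e)+W(e+P(e)).$$

The quotient $\Phi(e)/e$ is nondecreasing. By (2.14) and (2.16), $\Phi(\sigma)\le\sigma-c_1\eta^2$ for some fixed $c_1>0$ and all small $\eta$.

If $n\ge2$ and $e_n\le\sigma$, then $m_n\ge1/2$ and $g_n\le P(e_n)+2\varphi_n$. Therefore, with $C=O(1)$,

$$e_{n+1}\le\Phi(e_n)+C\varphi_n\le\frac{\Phi(\sigma)}\sigma\,e_n+C\varphi_n.$$

For small $\eta$ this gives $e_n\le\sigma$ for all $n\ge2$, and then $e_n\to0$. The majorant is admissible, so the data are safe.

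**Step 4: an operator on the plane.** Let $\lambda<\infty$. We construct a $C^1$ function $\gamma(u,v)$, odd in $v$, with these properties:

1. $|\gamma_u|\le|v|$ and $|\gamma_v|\le|u|+|v|$.
2. $\gamma_v$ is $\lambda$-Lipschitz in each variable, and $\gamma_u$ is $\lambda$-Lipschitz in $v$ and $(\lambda-1)$-Lipschitz in $u$.
3. $\eta\gamma_v(\eta,\eta)-\gamma(\eta,\eta)=K\eta^2/2$.

For $\lambda=1$ take $\gamma=v|v|/2$. For $\lambda\ge3$ put $s_0=(1-2/\lambda)\eta$ and

$$\theta(u,s)=\operatorname{median}\{-(u+s)_+,\ \lambda(s-s_0),\ (u+s)_+\},\qquad\gamma(u,v)=\int_0^v\theta(u,|s|)\,ds.$$

The assertions about $\gamma_v=\theta(u,|v|)$ are immediate. For $v\ge0$, differentiation under the integral gives

$$\gamma_u=\operatorname{meas}(A_+\cap[0,v])-\operatorname{meas}(A_-\cap[0,v]),$$

where

$$A_+=\Bigl(\max\Bigl\{-u,\frac{\lambda s_0+u}{\lambda-1}\Bigr\},\infty\Bigr),\qquad A_-=\Bigl(-u,\frac{\lambda s_0-u}{\lambda+1}\Bigr),$$

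and $A_-$ may be empty. Thus $|\gamma_u|\le|v|$, and $\gamma_u$ is 1-Lipschitz in $v$.

As $u$ varies, all endpoints move with speed at most one, and the two endpoints of $A_-$ move in the same direction. Each of the two measures is therefore 1-Lipschitz in $u$. Since $2\le\lambda-1$, property 2 follows. Both partial derivatives are continuous, so $\gamma$ is $C^1$. Property 3 follows by integrating

$$\theta(\eta,\eta)-\theta(\eta,\eta-s)=\min\{\lambda s,4\eta-s\}\qquad(0\le s\le\eta).$$

For $1<\lambda<3$, combine the functions for $\lambda=1$ and $\lambda=3$ with weights $(3-\lambda)/2$ and $(\lambda-1)/2$.

Now give $\mathbb R^2$ the norm $|u|+|v|$, and let

$$F(u,v)=\bigl(u-\eta-\tfrac12u^2,\ v-\gamma(u,v)\bigr),\qquad x_0=(0,0).$$

The columns of $I-F'$ are $(u,\gamma_u)$ and $(0,\gamma_v)$, and the operator norm is the largest column norm. So (1.3)–(1.5) hold with $L_0=1$ and $L=\lambda$, by properties 1 and 2.

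**Step 5: divergence when $cK_b>1$.** If $\lambda=\infty$, replace it by a finite value for which $cK_b>1$ still holds. Use the operator of Step 4, with corrections in the second coordinate only.

Write $x_n=(u_n,v_n)$ and $y_n=(u_{n+1},v_n')$. The numbers $u_n$ form Kantorovich's sequence. Thus $u_n=\eta+O(\eta^2)$ for $n\ge1$, and $u_2-u_1=\eta^2/2+O(\eta^3)$. The second component of the Newton equation at $x_n$ is

$$(1-\gamma_v)v_n'=\gamma-v_n\gamma_v+\gamma_u\,(u_{n+1}-u_n).$$

If $n\ge1$ and $|v_n|=\eta+O(\eta^2)$, properties 1–3 and oddness give

$$v_n'=-\operatorname{sign}(v_n)P_n,\qquad P_n=\tfrac12K\eta^2+O(\eta^3),$$

uniformly in $n$.

We have $y_0=(\eta,0)$, so (1.6) allows $v_1=q\eta$. Then $\|y_1-x_1\|=\bar d+O(\eta^3)$, and $\sigma:=P_1+W(\|y_1-x_1\|)$ has the form (2.15).

Choose $v_n=(-1)^{n+1}\sigma$ for all $n\ge2$. Condition (1.6) holds for $n=1$ by the definition of $\sigma$. For $n\ge2$ and small $\eta$, (2.16) gives

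$$\|z_n\|=\sigma-P_n\le W(\sigma+P_n)\le W(\|y_n-x_n\|).$$

All corrections are therefore allowed, and $\{x_n\}$ diverges. □

**Remark 2.6.** (a) Theorem 2.2 uses (1.5) only on $\overline U(x_0,r^\star)$. Hence $L$ may be computed on $\mathcal D\cap\overline U(x_0,1/L_0)$, in the spirit of [2].

(b) For $a=0$, one step of (M) followed by (N) gives the Newton majorant of [4], which uses $L_0$ in the first step. Lemma 2.1(a) then reduces to condition (3.9) of [3]. Lemma 2.1(b) becomes $L_0\eta<5/24$.

(c) For $b=0$ and $L\le3L_0$, (1.7) says that the threshold for $L\eta$ is asymptotic to $1-q$. In this range, knowing $L_0$ gives no gain to first order as $q\to1$. For $L>3L_0$ it does.

## 3. Special cases and applications

We first consider small corrections. However small $a>0$ is, Kantorovich's constant $1/2$ is not reached, but the loss is exponentially small.

**Theorem 3.1.** *Let $\lambda=1$ and fix $b\ge0$. Then $h^\star<1/2$ for every $q\in(0,1)$. As $q\to0$,*

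$$\log_2\frac1{1-2h^\star}\sim\begin{cases}\pi/\sqrt{2q},&b=0,\\(1-2^{-b})/q,&b>0.\end{cases}$$

*Proof.* Take $L=1$ and $\eta=h<1/2$. Put

$$\kappa=\sqrt{1-2h}=2^{-\nu},\qquad\tau_n=1-t_n,\qquad\mu_n=\kappa^2/\tau_n^2.$$

Then $\Delta_n=\tau_n(1-\mu_n)/2$ and $\tau_{n+1}=\tau_n(1+\mu_n)/2$. It follows that $\sqrt{\mu_n}=\tanh(2^n\operatorname{artanh}\kappa)$ and

$$\tanh^2(2^{n-\nu})\le\mu_n\le4^{n-\nu},\qquad\Delta_n\le2^{-n}h,\qquad\tau_n\le2^{-n}+\kappa.\tag{3.1}$$

Let $\varepsilon_n=e_n/\tau_n$ and $q_n=q(d_n/h)^b$. The condition $m_n>0$ means $\varepsilon_n<1$, and (2.10) becomes

$$\varepsilon_{n+1}=\frac{\varepsilon_n(1-\mu_n+\varepsilon_n)+q_n(1-\mu_n+2\varepsilon_n-\varepsilon_n^2)}{(1+\mu_n)(1-\varepsilon_n)}.\tag{3.2}$$

Set $(\alpha,\beta)=(0,q)$ if $b=0$, and $(\alpha,\beta)=(q/(1-2^{-b}),0)$ if $b>0$. Define

$$\Psi(s)=\int_s^\infty\frac{dx}{2x^2+\beta},\qquad\nu_0=\Psi(\alpha).$$

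Then $\Psi(s)\le1/(2s)$, and $2\nu_0$ is the asserted asymptotic expression.

Fix $c>0$ and choose $h$ so that $\nu=c\nu_0$. By Theorem 2.4 and the monotonicity of safety, it suffices to show that, for small $q$, the majorant is admissible if $c<1$ and not admissible if $c>1$. Below, $C$ denotes constants depending only on $b$. We first fix a small $\delta>0$ and then take $q$ small.

*The case $c<1$.* Let $n_1=\lceil\nu\rceil+1$. If $n\le n_1$ and $\varepsilon_n\le\delta$, then (3.1) gives $\tau_n\le5\cdot2^{-n}$ and

$$d_n\le\Delta_n+C\delta\tau_n\le(1+C\delta)2^{-n}h.$$

By (3.2), with $A=1+C\delta$,

$$\varepsilon_{n+1}\le\varepsilon_n+A(2\varepsilon_n^2+2^{-nb}q).$$

The numbers $s_n=\varepsilon_n+A\alpha2^{-nb}$ therefore satisfy $s_{n+1}\le s_n+A(2s_n^2+\beta)$. Hence $\Psi(s_{n+1})\ge\Psi(s_n)-A$. Also $\Psi(s_0)\ge\nu_0/A$.

Choose $\delta$ so that $cA^2<1$. Since $\nu_0\to\infty$, induction gives

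$$\Psi(s_n)\ge\frac{\nu_0}A-A(c\nu_0+2)>\frac1{2\delta},\qquad\varepsilon_n\le\delta\qquad(n\le n_1).$$

For $n\ge n_1$ we have $\mu_n>0.9$. If also $\varepsilon_n\le\delta$, then $d_n\le\tau_n\le h$, so $q_n\le q$. Now (3.2) gives $\varepsilon_{n+1}\le\varepsilon_n/2+q(1-\mu_n)$. Thus $\varepsilon_n\le\delta$ for all $n$, and $\varepsilon_n\to0$.

*The case $c>1$.* Suppose $\varepsilon_n<1$ for all $n$, and fix $c'\in(1,c)$. For $n\le c'\nu_0$, (3.1) gives $\mu_n\le q^3$. By (3.2),

$$\varepsilon_{n+1}\ge\frac{1-\mu_n}{1+\mu_n}(\varepsilon_n+2\varepsilon_n^2+q_n)\ge\varepsilon_n+2\varepsilon_n^2+q(\Delta_n/h)^b-8q^3.$$

For each fixed $n$, $\Delta_n/h\to2^{-n}$ as $q\to0$. Hence $\varepsilon_k\ge(1-\delta)\alpha$ for some $k$ depending only on $b$ and $\delta$. In particular $\Psi(\varepsilon_k)\le\nu_0/(1-\delta)$. From then on the term $8q^3$ can be absorbed:

$$\varepsilon_{n+1}\ge\varepsilon_n+(1-\delta)j_n,\qquad j_n=2\varepsilon_n^2+\beta\qquad(k\le n\le c'\nu_0).$$

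If $\varepsilon_n\le\delta$, then $2x^2+\beta\le(1+C\delta)j_n$ on $[\varepsilon_n,\varepsilon_n+j_n]$. Each such step therefore lowers $\Psi(\varepsilon_n)$ by at least $1-C\delta$. Once $\varepsilon_n>\delta$, each step raises $\varepsilon_n$ by at least $\delta^2$.

So $\varepsilon_n\ge1$ for some $n\le k+(1+C\delta)\nu_0+\delta^{-2}+2$. This bound is less than $c'\nu_0$ when $\delta$ and then $q$ are small, a contradiction. □

**Example 3.2.** Let $b=0$ and $L_0=L$. The table compares the largest values of $L\eta$ allowed by the different conditions. The entries are rounded numerical values and are not used in any proof.

| $a$ | Condition (2.6) of [3] | Closed form (2.4) | Exact threshold, from (2.10) |
|---|---|---|---|
| 0.1 | 0.296 | 0.465 | between 0.494 and 0.495 |
| 0.5 | none | 0.303 | between 0.34 and 0.35 |
| 0.8 | none | 0.150 | between 0.16 and 0.17 |

Next let $b=0$, $a=1/2$ and $L=10L_0$. The condition of [3] reads $L_0\eta\le4/149\approx0.027$. Condition (2.5) allows $L_0\eta<13/161\approx0.081$, whatever the value of $L$.

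**Example 3.3.** As in [3, Example 3.1], consider the Chandrasekhar operator

$$F(x)(s)=x(s)-1-\frac14\,x(s)\int_0^1\frac s{s+t}\,x(t)\,dt,$$

with $x_0=1$. We take $\mathcal D=C[0,1]$. The integral operator has norm $\ln2$, so we may use

$$L_0=L=\frac{\ln2}{2-\ln2}\approx0.5304,\qquad\eta=L/2.$$

The corrections treated in [3] have $b=1$ and $a\approx0.0035$. Take instead $b=1$ and $a=3$, so that $q\approx0.796$. The condition of [3] fails, because $q>0.62$. The left side of (2.4) is below $0.23$ and its right side exceeds $0.26$. By Theorem 2.2, the method converges for every choice of corrections with $\|z_n\|\le3\|y_n-x_n\|^2$.

**Remark 3.4.** Our optimality statements concern the worst case over all Banach spaces and all corrections satisfying (1.6). A particular space or correction may allow more. For $L_0<L$ we have determined $h^\star$ only up to the factor in (2.13), and to first order as $q\to1$. Its exact value for fixed $q$ is not settled here.
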